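# Stable VAR Identification at Proportional Rank: Optimal Equivariant Estimation for Reversible and Near-Kronecker Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced-rank estimators of a vector autoregression (VAR) are efficient when the dimension is fixed. But they are also used when the dimension $n$ and the rank are comparable with the sample length $T$, and there the best attainable accuracy has not been known. We treat the stationary Gaussian VAR(1) with $n/T\to c\in(0,1)$, any rank, unknown noise covariance and canonical correlations bounded away from one, under Kullback–Leibler loss. We give an estimator, built from polynomials in the forwards and backwards estimates, that is always stable. For every such system it is asymptotically at least as good as the best polynomial of bounded order. For two classes we prove that no estimator equivariant under changes of coordinates does better, even one designed for the true system. These are the time-reversible systems, for every $c<1$, and the systems close to a Kronecker product $R_0\otimes I$, for small enough $c$. For reversible systems with a limiting pole distribution we also compute the optimal risk and give a closed-form stable estimator that approaches it.

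## 1. Introduction

A fitted VAR is usually required to be stable, and in high dimension it must also be regularized. Rank reduction is the classical way to regularize [1]. Stability can be imposed afterwards by a projection, for which Jongeneel et al. [2] give error bounds.

Rong and Solo [3] obtained stability and reduced rank together, in closed form, from a forwards-backwards criterion. They proved efficiency for fixed dimension. Their simulations, however, take the rank to be $n/2$ and $T$ to be a multiple of $n$, and the errors settle at nonzero constants. This raises the question of how small such constants can be, and whether a stable estimator can attain the minimum.

Existing results do not answer it. Zhou and Tu [4] determine the least squares error up to constant factors. Bykhovskaya and Gorin [5] find the exact error of canonical correlation analysis for finitely many signals. Liu et al. [6] find the limiting spectra of symmetrized sample autocovariances. Tieplova et al. [7] find optimal errors for a regression vector with autoregressive covariates.

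For independent observations and signals of proportional rank there is a theory of optimal shrinkage. It covers covariances [8], [9], [10] and cross-covariances [11]. Semerjian [12] approaches Bayes-optimal denoising of a symmetric matrix through equivariant polynomials. In these problems symmetry fixes the eigenvectors or singular vectors of the estimator, so only scalars remain to be chosen. In a VAR the same change of coordinates acts on past and future, and this reduction fails. An equivariant estimator can depend on the forwards and backwards estimates jointly, and these do not commute.

In this paper we show that, for two classes of systems, polynomials in these two matrices are enough. Several ideas are borrowed. Sample splitting for shrinkage follows Lam [10], and the form of the estimator in Section 5 is modelled on [8], [9]. One of our proofs adapts the perturbative Schwinger–Dyson method of [13], [14]. Jekel [15] proved that conditional expectations are approximately polynomial in convex matrix models. Our conditional law is not log-concave.

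The paper is organized as follows. Section 2 sets up the problem. We then give:

1. in Section 3, a stable estimator that matches every polynomial rule, for systems of any rank;
2. in Section 4, its optimality among all equivariant estimators, for reversible systems and, when $T/n$ is large enough, for near-Kronecker systems;
3. in Section 5, the optimal risk and a closed-form estimator in the reversible case;
4. in Section 6, a comparison with the estimators of [3] on the system simulated there.

Section 7 contains conclusions. The longer proofs are in the appendix.

We write $\|M\|$ for the Frobenius norm, $\|M\|_2$ for the operator norm, and $\langle M,N\rangle=\operatorname{tr}(M'N)$. For $n\times n$ matrices, $\tau(M)=\operatorname{tr}(M)/n$ and $|M|=\|M\|/\sqrt n$. The matrix units are $E_{ij}$. Integrals in $\theta$ are averages over $[-\pi,\pi]$. The abbreviation w.h.p. means with probability tending to one.

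## 2. VAR(1), the Backwards Model and Equivariance

We observe $Y=[y_1\cdots y_T]$ from the stationary process
$$y_t=Fy_{t-1}+w_t,\qquad w_t\ \text{iid}\ N(0,Q),\quad Q>0 .$$
Its variance is $\Pi$ and its backwards transition matrix is $F_b=\Pi F'\Pi^{-1}$. The singular values of $R=\Pi^{-1/2}F\Pi^{1/2}$ are the canonical correlations between $y_t$ and $y_{t-1}$. All of these depend on $n$.

**Assumption A1.** $n/T\to c\in(0,1)$, and $\|R\|_2\le r$ for a constant $r<1$.

A1 holds throughout. It restricts neither the rank of $F$ nor the conditioning of $Q$.

The loss is the Kullback–Leibler divergence of the one-step predictive law, per coordinate:
$$\mathcal L(\hat F,\hat Q)=\frac1{2n}\Big\{\operatorname{tr}\hat Q^{-1}\big[Q+(\hat F-F)\Pi(\hat F-F)'\big]-n-\log\det(\hat Q^{-1}Q)\Big\}.$$
It is nonnegative and vanishes only at $(F,Q)$.

An estimator is *equivariant* if replacing $Y$ by $GY$, for any invertible $G$, replaces $(\hat F,\hat Q)$ by $(G\hat FG^{-1},G\hat QG')$. Least squares and the reduced-rank estimators in [3] are equivariant. Define
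$$\mathcal R_n=\inf\{\mathbb E\,\mathcal L(\hat F,\hat Q):\ (\hat F,\hat Q)\text{ equivariant}\}.$$
The infimum is taken at the true system. So the competitors may depend on $R$, have any rank, and be unstable. By invariance we take $\Pi=I$ and $F=R$ in all proofs.

Set
$$S_0=\frac1T\sum_{t=1}^Ty_ty_t',\qquad S_1=\frac1T\sum_{t=2}^Ty_ty_{t-1}' .$$
For any $K$ with $KK'=S_0$, put
$$C=K^{-1}S_1(K')^{-1},\qquad \Gamma_0=K^{-1}\Pi(K')^{-1},\qquad \Gamma_1=K^{-1}F\Pi(K')^{-1}.$$
Then $\|C\|_2\le1$. The forwards and backwards Yule–Walker estimates are
$$\hat F_f=S_1S_0^{-1}=KCK^{-1},\qquad \hat F_b=S_1'S_0^{-1}=KC'K^{-1}.$$
We write any estimator as
$$\hat F=K\Theta K^{-1},\qquad \hat Q=K\Lambda^{-1}K', \tag{2.1}$$
so that
$$2\mathcal L=\tau[(\Lambda+\Theta'\Lambda\Theta)\Gamma_0]-2\tau[\Lambda\Theta\Gamma_1']-\tfrac1n\log\det\Lambda-1-\tfrac1n\log\det(S_0^{-1}Q). \tag{2.2}$$

**Lemma 2A.** Let $\Pi=I$. There is $k=k(r,c)$ such that $k^{-1}I\le S_0\le kI$ except with exponentially small probability. Each moment of $\|S_0\|_2$ and $\|S_0^{-1}\|_2$ is bounded for large $n$. Also $\|S_0-I\|_2+\|S_1-R\|_2\le k_r\sqrt c$ w.h.p., where $k_r$ depends only on $r$.

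*Proof.* The spectral density
$$f(\theta)=(I-Re^{-i\theta})^{-1}(I-RR')(I-R'e^{i\theta})^{-1}$$
lies between $\frac{1-r}{1+r}I$ and $(1-r)^{-2}I$. So does the covariance of $\operatorname{vec}Y$. Standard net arguments [16] give, for a constant $k_0$ and $u\ge k_0$, $t<1$,
$$\Pr(\|Y\|_2>u\sqrt T)\le e^{-u^2T/k_0},$$
$$\Pr\big(\sigma_{\min}(Y)\le t\sqrt T,\ \|Y\|_2\le u\sqrt T\big)\le(3u/t)^n(k_0t)^T .$$
Take $u=k_0\sqrt{\log(1/t)}$ with $t$ small. Since $c<1$, the first two claims follow. The last is the Hanson–Wright inequality with a net. $\square$

Let $\mathcal P\subset\mathbb R^T$ be the row space of $Y$. Choose, as a function of $\mathcal P$, an $n\times T$ matrix $V$ with row space $\mathcal P$ and $VV'=TI$. Except in Section 3, $K$ is defined by $Y=KV$. Then $C$ is a function of $\mathcal P$. An estimator is equivariant exactly when $(\Theta,\Lambda)$ is a function of $\mathcal P$.

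**Theorem 2B. Best Equivariant Estimator.** Let $\bar\Gamma_j=\mathbb E[\Gamma_j\mid\mathcal P]$. Then $\mathcal R_n$ is attained by
$$\bar\Theta=\bar\Gamma_1\bar\Gamma_0^{-1},\qquad \bar\Lambda^{-1}=\bar\Gamma_0-\bar\Gamma_1\bar\Gamma_0^{-1}\bar\Gamma_1' .$$
Further, $\|\bar\Gamma_0^{-1/2}\bar\Gamma_1\bar\Gamma_0^{-1/2}\|_2\le r$.

*Proof.* Condition (2.2) on $\mathcal P$ and complete the square. For the last claim, take conditional expectations in $\left[\begin{smallmatrix}r\Gamma_0&\Gamma_1\\ \Gamma_1'&r\Gamma_0\end{smallmatrix}\right]\ge0$. $\square$

This estimator requires the unknown $R$ and an $n^2$-dimensional integral. The estimator of the next section requires neither.

## 3. A Stable Forwards-Backwards Polynomial Estimator

Let $\mathbb P_D$ be the set of real polynomials in two noncommuting variables whose degree and sum of absolute coefficients are both at most $D$. We write $p(C)$ for $p(C,C')$.

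A *rule of order $D$* is a pair $p,q\in\mathbb P_D$ such that $q(C)$ is symmetric and at least $I/D$ for every contraction $C$. It gives the fit $\Theta=p(C)$, $\Lambda=q(C)$, that is,
$$\hat F=p(\hat F_f,\hat F_b),\qquad \hat Q^{-1}=S_0^{-1}q(\hat F_f,\hat F_b). \tag{3.1}$$

Our estimator $(\hat F_*,\hat Q_*)$ has three steps. Let $h=\lceil\sqrt T\rceil$.

1. Compute $S_0$, $S_1$, $K=S_0^{1/2}$ and $C$ from the first $T-2h$ observations, keeping the divisor $T$. Let $\mathcal W$ be the span of $I$ and all products of at most $\frac14\log_2T$ factors $C$ or $C'$.

2. Put $z_t=K^{-1}y_t$ and $\hat\Gamma_j=h^{-1}\sum_{t>T-h}z_tz_{t-j}'$. With $\phi(\theta)=A-Be^{-i\theta}-B'e^{i\theta}$, minimize
$$\hat\ell(A,B)=\tau(A\hat\Gamma_0)-2\tau(B\hat\Gamma_1')-\frac1n\int\log\det\phi(\theta)\,d\theta$$
over $A=A'\in\mathcal W$ and $B\in\mathcal W$, subject to $T^{-1}I\le\phi(\theta)\le T^{1/4}I$ for all $\theta$.

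3. Factor the minimizer as
$$\phi(\theta)=(I-\Theta e^{-i\theta})^*\Lambda(I-\Theta e^{-i\theta}) \tag{3.2}$$
with $\Theta$ stable and $\Lambda>0$, and use (2.1).

Step 2 is a convex program in $O(T^{1/4})$ scalar unknowns.

**Theorem 3A.** If $T-2h\ge n$, then with probability one the estimator is well defined and equivariant, and $\hat F_*$ is stable.

*Proof.* The feasible set is compact and convex and contains $(I,0)$. The objective is strictly convex, so the minimizer is unique. By the matrix Fejér–Riesz theorem [17], a positive definite $\phi$ has a unique factorization (3.2) with real stable $\Theta$ and $\Lambda>0$. A change of coordinates conjugates $C$, $\hat\Gamma_0$ and $\hat\Gamma_1$ by one orthogonal matrix, which gives equivariance. $\square$

**Theorem 3B.** Under A1, for every fixed $D$,
$$\mathbb E\,\mathcal L(\hat F_*,\hat Q_*)\le\mathbb E\Big[\inf_{\text{rules of order }D}\mathcal L\Big]+o(1).$$
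The rules on the right use all $T$ observations and need not give stable fits.

*Proof.* Let $\ell$ be $\hat\ell$ with $\Gamma_j$ in place of $\hat\Gamma_j$.

Restart the process at time $T-2h$ from an independent stationary state, keeping the later noises. This changes the observations in step 2 by $O(\sqrt n\,r^h)$ in every $L^p$. So we may treat them as independent of those in step 1.

Given the data of step 1, $\langle M,\hat\Gamma_j-\Gamma_j\rangle$ then has mean zero and variance at most $2\|\Gamma_0\|_2^2\|M\|^2$. Sum over an orthonormal basis of $\mathcal W$, whose dimension is at most $2T^{1/4}$. Feasible $A$ and $B$ have Frobenius norm at most $T^{1/4}\sqrt n$. Hence
$$\mathbb E\sup|\hat\ell-\ell|=O(T^{-1/8}). \tag{3.3}$$

For $\phi$ of the form (3.2) with any $\Theta$, Jensen's formula gives $\int\log\det\phi\ge\log\det\Lambda$. Equality holds when $\Theta$ is stable. So at our estimator $\ell$ equals the first three terms of (2.2).

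Now apply a rule $(p,q)$ to the data of step 1. The pair $A=q+p'qp+I/T$, $B=qp$ is feasible for large $T$. Its value of $\ell$ is at most the first three terms of (2.2) plus $\tau(\Gamma_0)/T$. With (3.3), this proves the theorem for rules applied to the shortened s.

Restoring the last $2h$ observations changes $S_0$ and $S_1$ by rank at most $2h$. It therefore changes both matrices in (3.1) by rank $O_D(h)$. By Lemma 2A and eigenvalue interlacing, the largest change in the loss over all rules has expectation $O_D(h/n)$. $\square$

*Remarks.*

(a) By the Weierstrass theorem, the rules approximate every continuous rescaling of the singular values of $C$ that fixes zero. They also do things that no rescaling does. For example, if $F=aI$ then $\Gamma_1=a\Gamma_0$, so $\bar\Theta=aI$.

(b) We do not constrain the rank of $\hat F_*$. Low rank in $F$ is exploited through shrinkage.

## 4. Optimality Among All Equivariant Estimators

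We consider two classes of systems.

**Assumption A2 (reversible).** $F_b=F$; equivalently, $R$ is symmetric.

**Assumption A3 (near-Kronecker).** $n=dp$, and $R_0$ is a fixed real $d\times d$ matrix with $\|R_0\|_2<1$. After an orthogonal change of basis,
$$\|R-R_0\otimes I_p\|_2\le\delta\sqrt c,\qquad c\le c_0 .$$
Here $\delta$ and $c_0$ are positive constants, supplied by the proof of Theorem 4A, that depend only on $R_0$.

**Theorem 4A. Polynomials Suffice.** Assume A1 and either A2 or A3. Then for $j=0,1$,
$$\lim_{D\to\infty}\ \limsup_{n\to\infty}\ \mathbb E\inf_{p\in\mathbb P_D}|\bar\Gamma_j-p(C)|=0 .$$
Under A2, polynomials in $C_s=(C+C')/2$ are enough.

**Theorem 4B. Main Result.** Assume A1 and either A2 or A3. Then
$$\mathbb E\,\mathcal L(\hat F_*,\hat Q_*)-\mathcal R_n\to0 .$$

*Proofs.* See the appendix.

*Remarks.*

(c) The estimator is not told the rank, the poles, $R_0$, or which class applies. Its competitors may know $R$ exactly.

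(d) In A3, $R_0$ need not be normal or diagonalizable, and the perturbation is arbitrary. Its allowed size is of the same order, $\sqrt c$, as the sampling error in $C$. With $R_0=0$ and $c\le c_0$, A3 covers every system whose canonical correlations are at most $\delta\sqrt c$.

Both cases rest on one integration by parts. Define
$$A(R)=(I-RR')^{-1}+R'(I-RR')^{-1}R,\qquad B(R)=(I-RR')^{-1}R,$$
$$Z_R=K'A(R)K-K'B(R)KC'-K'B(R)'KC-I .$$
Let $\partial_\Omega$ be the derivative at $s=0$ along $K\mapsto Ke^{s\Omega}$, with $\mathcal P$ held fixed.

**Lemma 4C.** Let $\Psi$ be a polynomial of fixed degree in the entries of $K$ and $K^{-1}$. Let its coefficients and the matrix $\Omega$ depend only on $\mathcal P$. For large $n$,
$$\mathbb E[\partial_\Omega\Psi\mid\mathcal P]=T\,\mathbb E[\langle\Omega,Z_R+Z_\partial\rangle\Psi\mid\mathcal P]. \tag{4.1}$$
Here $Z_\partial$ has rank at most two and operator norm $O(\|S_0\|_2)$.

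*Proof.* For white noise, $K$ is independent of $\mathcal P$. Its density with respect to Haar measure on $GL(n)$ is proportional to $|\det K|^Te^{-T\|K\|^2/2}$ [18]. Multiply by the VAR likelihood ratio. The conditional log density of $K$ becomes, up to a constant,
$$T\Big[\log|\det K|-\tfrac12\operatorname{tr}K'A(R)K+\operatorname{tr}K'B(R)KC'\Big]+\tfrac12y_1'D_1y_1+\tfrac12y_T'D_Ty_T, \tag{4.2}$$
where $D_1=(I-RR')^{-1}-I$ and $D_T=R'(I-RR')^{-1}R$.

The derivative of the first term is $-T\langle\Omega,Z_R\rangle$. The end terms give $Z_\partial$, since $y_t=Kv_t$ with $\|v_t\|^2\le T$. Right invariance of Haar measure now gives (4.1). Differentiation under the integral is justified by the Gaussian tail and by $T-n\to\infty$. $\square$

## 5. The Optimal Risk for Reversible Systems

In this section we assume A1 and A2, and that the empirical law of the poles of $F$ converges to $H$. Rank $m\sim\varrho n$ with $\varrho<1$ gives $H$ an atom at zero.

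Put $f_\lambda(\theta)=(1-\lambda^2)/(1+\lambda^2-2\lambda\cos\theta)$. For $z$ in the upper half plane $\mathbb C^+$, consider
$$\frac1{g(\lambda)}=\int\frac{f_\lambda(\theta)\,d\theta}{(\cos\theta-z)^{-1}+e(\theta)},\qquad e(\theta)=c\int f_\lambda(\theta)g(\lambda)\,H(d\lambda). \tag{5.1}$$
Let $\mu_S$ be the limiting eigenvalue law of $\Pi^{-1}S_0$. This is the known Marčenko–Pastur law with variance profile $f_\lambda(\theta)$ [6], [19].

**Theorem 5A.** The system (5.1) has exactly one solution with $e$ continuous and $\mathbb C^+$-valued. There are a probability measure $\mu$ on $[-1,1]$ and bounded functions $a_0,a_1$ such that
$$\int\frac{\mu(dx)}{x-z}=\frac1c\int\frac{e(\theta)\,d\theta}{1+(\cos\theta-z)e(\theta)},\qquad \int\frac{a_j(x)\mu(dx)}{x-z}=\int\lambda^jg(\lambda)\,H(d\lambda).$$
The optimal risk $\mathcal R_n$ converges to
$$\mathcal R=\frac12\Big[\int\log\Big(a_0-\frac{a_1^2}{a_0}\Big)d\mu+\int\log s\,\mu_S(ds)-\int\log(1-\lambda^2)\,H(d\lambda)\Big].$$

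The functions $a_j$ can be estimated directly by leaving out one frequency at a time. Put
$$\theta_l=\frac{\pi l}{T+1},\qquad x_l=\cos\theta_l,\qquad \tilde y_l=\sqrt{\frac2{T+1}}\sum_{t=1}^Ty_t\sin(t\theta_l),\qquad 1\le l\le T,$$
$$\hat e_l(z)=\tilde y_l'\Big[\sum_{k\ne l}(x_k-z)\tilde y_k\tilde y_k'\Big]^{-1}\tilde y_l .$$
For a bandwidth $b>0$ define
$$\hat a_j(x)=\frac{\sum_lx_l^j\operatorname{Im}\hat e_l(x+ib)}{\operatorname{Im}\operatorname{tr}(C_s-x-ib)^{-1}},\qquad j=0,1 .$$

**Theorem 5B. Closed-Form Stable Estimator.** In (2.1) take
$$\Theta=\frac{\hat a_1}{\hat a_0}(C_s),\qquad \Lambda^{-1}=\Big(\hat a_0-\frac{\hat a_1^2}{\hat a_0}\Big)(C_s).$$
If $T>n$, this estimator is stable with probability one. Under the assumptions of this section its loss converges in probability to a constant $\mathcal R(b)$, and $\mathcal R(b)\to\mathcal R$ as $b\to0$.

*Proofs.* See the appendix.

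*Remark.*

(e) Stability needs no constraint here. Since $\operatorname{Im}\hat e_l>0$, each fitted pole is a weighted average of the cosines $x_l\in(-1,1)$.

## 6. Comparison with Reduced-Rank Estimators

Let $\hat F_{RLS}$ and $\hat F_R$ be the least squares and stable reduced-rank estimators in [3, Theorems 4A, 4B], computed at the true rank $m$. Pair each with the noise covariance estimator $\hat Q_{RLS}$ given there.

**Theorem 6.** Let $R=R_0\otimes I_p$ and $\varrho=m/n$. Let $\mathcal U$ be the group of orthogonal matrices commuting with $R$, and put $\beta=\lim\dim\mathcal U/n^2$. As $c\to0$,
$$\limsup_n\mathbb E\,\mathcal L(\hat F_*,\hat Q_*)\le\tfrac c2(1-\beta)+O(c^{3/2}).$$
For both reduced-rank estimators,
$$\liminf_n\mathbb E\,\mathcal L\ge\tfrac c2\big(\tfrac12+\varrho(2-\varrho)\big)-O(c^{3/2}).$$
The implied constants depend on $R_0$.

*Proof.* See the appendix.

The system simulated in [3] has $n=6p$. Its $R_0$ is the direct sum of a scaled plane rotation, the scalar $0.95$, and $0_{3\times3}$. So $\mathcal U=U(p)\times O(p)\times O(3p)$, $\beta=1/6$ and $\varrho=1/2$. The leading terms are $5c/12$ and $5c/8$. Thus, to first order in $c$, the stable estimator $(\hat F_*,\hat Q_*)$ removes at least one third of the loss, without being told the rank.

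## 7. Conclusions

For reversible Gaussian VARs at every ratio $T/n>1$, and for near-Kronecker ones at large enough ratios, one stable estimator attains the least risk available to any equivariant estimator. This holds under A1 at any rank. For other systems we have proved optimality only against polynomial rules.

The lower bounds do not cover estimators that depend on the choice of coordinates. The constants $c_0$ and $\delta$ are not evaluated, so we do not claim that A3 includes the particular ratios $T/n=36$ and $100$ used in [3]. Whether the restriction on $c$ can be removed for Kronecker systems is open.

## 8. Appendix: Proofs

### Proof of Theorem 4A under A2

Let $\Gamma$ be $\Gamma_0$ or $\Gamma_1$, and put $B=K'B(R)K$. Under A2 both $\Gamma$ and $B$ are symmetric, and
$$Z_R-Z_R'=2[C_s,B].$$

Work in an eigenbasis of $C_s$, with eigenvalues $\gamma_i$. Divide $[-1,1]$ into bins of width $w=2^{-s}$, $s\ge1$. For one bin, let $P$ be the spectral projector and $n_P$ its rank.

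Apply (4.1) with $\Omega=E_{ij}-E_{ji}$, for which $\partial_\Omega\Gamma=\Gamma\Omega-\Omega\Gamma$. Multiply on the left by $E_{ij}$ and sum over $i,j$ in the bin. We get
$$(n_P-1)P\bar\Gamma+P\bar\Gamma P-\operatorname{tr}(P\bar\Gamma)P=T\,\mathbb E\big[P\big(2[C_s,B]+Z_\partial-Z_\partial'\big)P\Gamma\mid\mathcal P\big]. \tag{8.1}$$

We now choose the width so that the commutator is negligible. Put
$$b_s^2=\frac1n\sum_{|\gamma_i-\gamma_j|\le2^{-s}}4^s(\gamma_i-\gamma_j)^2B_{ij}^2 .$$
Summing a geometric series gives $\sum_sb_s^2\le\frac43|B|^2$. So for any $s_0$ there is $s\le s_0$, depending on $n$, with $\mathbb Eb_s^2=O(1/s_0)$.

Fix $\alpha>0$. Let $\psi$ be the step function equal to $\operatorname{tr}(P\bar\Gamma)/n_P$ on each occupied bin and to zero elsewhere.

The bins with $n_P<\alpha wn$ contain at most $3\alpha n$ eigenvalues. They contribute at most $2\sqrt{3\alpha}\|\bar\Gamma\|_2$ to $|\bar\Gamma-\psi(C_s)|$.

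For the other bins, divide (8.1) by $n_P$ and add. We have
$$\Big|\sum_P\frac T{n_P}P[C_s,B]P\Big|\le\frac T{\alpha n}b_s .$$
The terms involving $Z_\partial$ or $(P\bar\Gamma-P\bar\Gamma P)/n_P$ vanish as $n\to\infty$. By Lemma 2A and the Cauchy–Schwarz inequality,
$$\limsup_n\mathbb E|\bar\Gamma-\psi(C_s)|=O\big(\sqrt\alpha+\alpha^{-1}s_0^{-1/2}\big).$$
This is small if we choose first $\alpha$ and then $s_0$.

Finally we replace $\psi$ by a polynomial. By averaging, the offset of the bins can be chosen, as a function of $\mathcal P$, so that at most $2\alpha n$ eigenvalues lie within $\alpha w$ of a boundary. Interpolate $\psi$ linearly across these zones, at a cost $O(\sqrt\alpha)$. Since $\|\bar\Gamma\|_2$ is bounded w.h.p., the result is a bounded function with bounded Lipschitz constant. Such functions are uniformly approximable by polynomials of bounded order. $\square$

### Proof of Theorem 4A under A3

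We first write $\Gamma_j$ as a power series in three small matrices. We then use integration by parts to remove the two that are not functions of $C$. Constants in $O(\cdot)$ depend only on $R_0$. We take $\delta\le1$.

**Step 1: recovering the block structure from $C$.** Let $\mathcal A$ be the real algebra generated by $I,R_0,R_0'$. It is a direct sum of full matrix algebras over the reals, complexes or quaternions. So it is spanned by a finite group $\mathsf G$ of orthogonal matrices: take monomial matrices whose nonzero entries are the signed standard units. Write $\pi_0(a)=a\otimes I_p$, and fix polynomials with $g=p_g(R_0)$ for $g\in\mathsf G$.

Suppose $C$ is within a small $\epsilon$ of $\tilde\pi(R_0)$ in operator norm, where $\tilde\pi$ is an orthogonal conjugate of $\pi_0$. Then $\varphi(g)=p_g(C)$ is within $O(\epsilon)$ of $\tilde\pi(g)$. Apply the averaging iteration for approximate representations (see [20]):
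$$\varphi(g)\ \leftarrow\ \operatorname{avg}_{h\in\mathsf G}\varphi(gh)\varphi(h)^{-1}.$$
If $\varphi(g)=(I+\alpha_g)\pi(g)$ for a representation $\pi$, the new map is
$$(I+\bar\alpha)\pi(g)(I+\bar\alpha)^{-1}+O\big(\max_g\|\alpha_g\|_2^2\big),\qquad \bar\alpha=\operatorname{avg}_g\alpha_g .$$
So the iteration converges quadratically to a representation, uniformly in $n$. Conjugating the limit by $(\operatorname{avg}_g\varphi(g)'\varphi(g))^{1/2}$ makes it orthogonal. Call the result $\pi_C$.

Each $\pi_C(g)$ is a uniform limit of polynomials in $C,C'$, and is within $O(\epsilon)$ of $\tilde\pi(g)$. The polar factor of $\operatorname{avg}_g\tilde\pi(g)\pi_C(g)'$ is $I+O(\epsilon)$ and intertwines the two representations. Hence $\pi_C$ is also an orthogonal conjugate of $\pi_0$, and it extends to $\mathcal A$.

From now on we write $a$ for $\pi_C(a)$. The orthogonal projection onto its commutant is $\mathcal C(N)=\operatorname{avg}_ggNg'$.

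Let $\mathcal G$ be the event
$$\|S_0-I\|_2+\|S_1-\pi_0(R_0)\|_2\le(k_r+1)\sqrt c .$$
It holds w.h.p. On $\mathcal G$, write $K=S_0^{1/2}O_1$ and apply the above with $\tilde\pi=O_1'\pi_0O_1$. Multiplying $O_1$ by the intertwiner gives
$$K=OM,\qquad O'\pi_0O=\pi_C,\qquad M=I+\eta,\quad \|\eta\|_2=O(\sqrt c),$$
with $O$ orthogonal. Move the polar factor of $\mathcal C(M)$ into $O$. Then $\mathcal C(M)$ is symmetric positive definite, and the factorization is unique.

The three small matrices are
$$\xi=C-R_0,\qquad Z=Z_{\pi_0(R_0)},\qquad X=O'(R-\pi_0(R_0))O .$$
On $\mathcal G$ we have $\|\xi\|_2,\|Z\|_2\le k_1\sqrt c$ for a constant $k_1\ge1$, and $\|X\|_2\le\delta\sqrt c$. Only $\xi$ is a function of $C$.

**Step 2: power series.** Put $A_0=A(R_0)$ and $B_0=B(R_0)$. Then
$$Z=M'A_0M-M'B_0M(R_0+\xi)'-M'B_0'M(R_0+\xi)-I .$$
Since $A_0-B_0R_0'-B_0'R_0=I$, this is $\mathcal I\eta+\mathcal N(\eta,\xi)$, where
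$$\mathcal I\eta=\eta'+A_0\eta-B_0\eta R_0'-B_0'\eta R_0 .$$
Every monomial of the fixed polynomial $\mathcal N$ contains a factor $\xi$ or two factors $\eta$, up to transposes.

The map $\mathcal I$ is self-adjoint. With $f$ the spectral density for $R_0$,
$$\langle\eta,\mathcal I\eta\rangle=\operatorname{tr}\eta^2+\int\operatorname{tr}(\eta'f^{-1}\eta f)\,d\theta=\frac12\int\big\|f^{-1/2}(\eta f+f\eta')f^{-1/2}\big\|^2d\theta .$$
Its kernel therefore consists of the skew matrices in the commutant. The projection onto that kernel is $\frac12\mathcal C(\eta-\eta')$, so
$$\mathcal J\eta=\mathcal I\eta+\tfrac12\mathcal C(\eta-\eta')$$
is positive definite.

The expressions $\sum a\eta b+\sum a\eta'b$ with coefficients in $\mathcal A$ form a finite-dimensional algebra. So $\mathcal J$ satisfies a polynomial equation independent of $n$. Being invertible, it has an inverse that is a fixed expression of the same form. Our $\eta$ has $\mathcal C(\eta-\eta')=0$, and hence
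$$\eta=\mathcal J^{-1}\big(Z-\mathcal N(\eta,\xi)\big). \tag{8.2}$$

A *word* is a product of elements of $\mathsf G$ and of the *letters* $\xi,Z,X$ and their transposes. For $\kappa\le1/2$, assign the weights
$$1\ \text{ to }\mathsf G,\qquad u=k_1\sqrt c/\kappa\ \text{ to }\xi,Z,\qquad v=\delta\sqrt c/\kappa\ \text{ to }X .$$
The weight $\operatorname{wt}(w)$ of a word is the product of the weights of its factors. On $\mathcal G$, a word with $j$ letters has operator norm at most $\kappa^j\operatorname{wt}(w)$.

Formal series $\sum a_ww$ with norm $\sum|a_w|\operatorname{wt}(w)$ form a Banach algebra. Suppose $u,v\le u_0$, where $u_0$ is a small constant depending only on $R_0$. Then (8.2) is a contraction on a fixed small ball, both for series and for matrices. Its formal solution, evaluated on $\mathcal G$, therefore equals $\eta$. Thus $\eta$ is a series in $\xi,Z$ of norm $O(u)$.

Neumann series now show that
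$$\Gamma_0=M^{-1}(M')^{-1},\qquad \Gamma_1=M^{-1}(R_0+X)(M')^{-1}$$
are series of norm $O(1)$. Likewise $Z_R-Z$, $A(R_0+X)-A_0$ and $B(R_0+X)-B_0$ are series of norm $O(v)$.

**Step 3: traces concentrate.** We have $X=(M')^{-1}K'(R-\pi_0(R_0))KM^{-1}$. So on $\mathcal G$ every series is uniformly approximable by polynomials in $C,C'$ and matrices $K'aK$, with $a$ bounded and deterministic.

Now $C=K^{-1}(S_1S_0^{-1})K$ and $K'aK=K^{-1}(S_0a)K$. On $\mathcal G$, $S_0^{-1}$ is uniformly approximable by polynomials in $S_0$. By the Gaussian Poincaré inequality and Lemma 2A, the normalized trace of a fixed polynomial in $S_0,S_1,S_1'$ and such $a$ has variance $o(1)$.

Hence the normalized trace of a series differs from a deterministic number by $o(1)$ in $L^1$.

**Step 4: a seminorm.** Set all series to zero off $\mathcal G$, and define
$$N(\Psi)=\lim_D\limsup_n\mathbb E\inf_{p\in\mathbb P_D}\big|\mathbb E[\Psi\mid\mathcal P]-p(C)\big|,\qquad N_*=\sup_w\frac{N(w)}{\operatorname{wt}(w)} .$$
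The functional $N$ is a seminorm bounded by $\limsup\mathbb E|\Psi|$. So $N_*\le1$, and $N(\Psi)$ is at most $N_*$ times the series norm of $\Psi$. By Step 3, a scalar factor $\tau(\Phi)$, with $\Phi$ a series, can be taken outside $N$ at the price of an upper bound for $\|\Phi\|_2$.

We shall show that $N_*\le N_*/2$. Words without $Z$ or $X$ have $N(w)=0$ by Step 1. Below, $\sharp$ denotes an optional transpose.

**Step 5: words with $Z$ but no $X$.** Write $w=w_0Z^\sharp w_1$, where $w_0$ contains no $Z$. Then $w_0$ is a function of $\mathcal P$, and $w_1$ is a polynomial in $K$ with coefficients depending on $\mathcal P$. Set these to zero where $\pi_C$ is undefined. By Lemma 2A, inserting or deleting the indicator of $\mathcal G$ costs $o(1)$.

Apply (4.1) to $w_1$ with $\Omega=E_{ij}$. Multiply on the left by $E_{ij}^\sharp$ and sum. This gives
$$\mathbb E[Z^\sharp w_1\mid\mathcal P]=\mathbb E\Big[\frac1T\sum_{i,j}E_{ij}^\sharp\,\partial_{E_{ij}}w_1-(Z_R-Z+Z_\partial)^\sharp w_1\ \Big|\ \mathcal P\Big]. \tag{8.3}$$
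On $\mathcal G$, $\partial_\Omega Z^\sharp$ is a sum of six terms $M_1\Omega^\sharp M_2$, where $M_1,M_2$ are series of norm $O(1)$. For any matrix $L$,
$$\sum_{i,j}E_{ij}LE_{ji}=\operatorname{tr}(L)I,\qquad \sum_{i,j}E_{ij}LE_{ij}=L' . \tag{8.4}$$

Terms of the second kind are negligible after division by $T$, and so is the term with $Z_\partial$. What remains of the sum in (8.3) is, for each factorization $w_1=w_2Z^\sharp w_3$, at most six terms
$$\frac nT\,\tau(w_2M_1)\,M_2w_3 .$$
If $w_2$ has $j$ letters, the trace is $O(\kappa^j\operatorname{wt}(w_2))$. Each $j$ occurs at most once, and two letters $Z$ have been removed. Multiply (8.3) by $w_0$ and sum over $j$ to get
$$N(w)\le O\Big(\frac c{u^2}+\frac vu\Big)N_*\operatorname{wt}(w)=O(\kappa^2+\delta)\,N_*\operatorname{wt}(w). \tag{8.5}$$

**Step 6: words with $X$.** Left multiplication of $K$ by an orthogonal matrix commuting with $\pi_0$ preserves Haar measure, $\mathcal G$ and $M$. So on $\mathcal G$, given $(\mathcal P,M)$, the matrix $O$ has log density (4.2) with respect to the uniform law on $\{O:O'\pi_0O=\pi_C\}$.

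Vary $O$ to $Oe^{s\Omega}$, with $\Omega$ skew and in the commutant. This fixes $\xi$, $Z$ and $\mathsf G$. The derivative of $X^\sharp$ is $[X^\sharp,\Omega]$.

Apart from end terms, the part of (4.2) that varies is
$$T\big[-\tfrac12\operatorname{tr}\big(A(R_0+X)MM'\big)+\operatorname{tr}\big(B(R_0+X)MC'M'\big)\big].$$
Since $\Omega$ commutes with $\mathcal A$, its derivative is
$$T\Big[-\tfrac12\operatorname{tr}\big([A(R_0+X)-A_0,\Omega](MM'-I)\big)+\operatorname{tr}\big([B(R_0+X)-B_0,\Omega](MC'M'-R_0')\big)\Big].$$
This equals $T\langle\Omega,W\rangle$ for a series $W$ of norm $O(uv)$. The end terms add to $W$ a matrix of bounded rank and norm, which is negligible in $|\cdot|$.

Write $w=w_0\Psi$, where $w_0$ contains no $X$ and $\Psi$ begins with $X^\sharp$. Then $w_0$ is a function of $(\mathcal P,M)$. Integrate $\Psi$ by parts with $\Omega=\mathcal C(E_{ij}-E_{ji})$, multiply on the left by $E_{ji}/n$, and sum. By (8.4),
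$$\frac1n\sum_{i,j}E_{ji}L\,\mathcal C(E_{ij}-E_{ji})=\mathcal T(L)+O(\|L\|_2/n),\qquad \mathcal T(L)=\operatorname{avg}_g\tau(Lg)g' .$$
So, in conditional expectation given $(\mathcal P,M)$ and up to $o(1)$ in $|\cdot|$,
$$\mathcal T(I)\Psi=\sum\pm\,\mathcal T(w_2)w_3+\frac Tn\,\mathcal C(W'-W)\Psi . \tag{8.6}$$
The sum is over factorizations $\Psi=w_2w_3$ immediately before or after a letter $X^\sharp$. Here $w_2$ has $j\ge1$ letters, and each $j$ occurs at most twice.

By the orthogonality of characters, $\mathcal T(I)$ acts on each complex irreducible constituent of $\pi_C$ as its multiplicity divided by $n$ times its dimension. It is therefore an invertible element of $\mathcal A$ that does not depend on $p$. Multiply (8.6) by $w_0\mathcal T(I)^{-1}$ and use Step 4. We obtain
$$N(w)\le O\Big(\kappa+\frac{uv}c\Big)N_*\operatorname{wt}(w)=O\Big(\kappa+\frac\delta{\kappa^2}\Big)N_*\operatorname{wt}(w). \tag{8.7}$$

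Choose $\kappa$, and then $\delta$, so that the factors in (8.5) and (8.7) are at most $1/2$. Then choose $c_0$ so that $u,v\le u_0$ and Step 1 applies. We get $N_*\le N_*/2$, so $N_*=0$. Hence $N(\Gamma_0)=N(\Gamma_1)=0$. The contribution from outside $\mathcal G$ is $o(1)$ by Lemma 2A. $\square$

### Proof of Theorem 4B

We first show that approximating polynomials can be taken bounded in operator norm.

Suppose $\|L\|_2\le k$ and $|L-p(C)|\le\epsilon$ with $p\in\mathbb P_D$. Clipping the singular values of $p(C)$ at $k$ is the projection onto a convex set containing $L$. So it does not increase the distance to $L$. The clipped matrix is $p\,\chi(p'p)$ for a continuous $\chi$. By the Weierstrass theorem there is $\tilde p$, of order depending only on $D,k,\epsilon$, with $|L-\tilde p(C)|\le2\epsilon$ and with norm at most $2k$ at every contraction.

If $L$ is symmetric with spectrum in $[1/k,k]$, clip the eigenvalues of $(p+p')/2$ instead. This gives a symmetric $\tilde p$ with spectrum in $[1/(2k),2k]$.

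By Lemma 2A and Theorem 2B, the spectra of $\bar\Gamma_0$ and $\bar\Lambda$ lie w.h.p. in a fixed compact subset of $(0,\infty)$. On that event $\bar\Theta$ and $\bar\Lambda$ are uniformly approximable by fixed polynomials in $\bar\Gamma_0,\bar\Gamma_1,\bar\Gamma_1'$. Substitute the bounded approximations from Theorem 4A, and clip again.

For every $\epsilon$ this gives $D$ and a rule of order $D$, chosen as a function of $\mathcal P$, with
$$|p(C)-\bar\Theta|+|q(C)-\bar\Lambda|\le\epsilon$$
on an event of probability at least $1-\epsilon$ for large $n$. The bounds on $p(C)$ and $q(C)^{\pm1}$ do not depend on $\epsilon$.

On such matrices (2.2) is Lipschitz in $|\cdot|$ with constant $O(1+\|\Gamma_0\|_2)$. On the exceptional event use the rule $(0,1)$, whose loss has bounded second moment. Thus
$$\mathbb E\inf_{\text{rules of order }D}\mathcal L\le\mathcal R_n+O(\sqrt\epsilon).$$
Theorem 3B gives the upper bound. The lower bound holds because $(\hat F_*,\hat Q_*)$ is equivariant. $\square$

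### Proof of Theorem 5A

*Uniqueness.* We use the standard hyperbolic contraction argument. Put
$$d(w,\tilde w)=\frac{|w-\tilde w|^2}{\operatorname{Im}w\operatorname{Im}\tilde w}.$$
Inversion preserves $d$. By the Cauchy–Schwarz inequality, integration against a positive measure does not increase its supremum. For two bounded $\mathbb C^+$-valued functions, adding $(\cos\theta-z)^{-1}$ reduces $d$ by a uniform factor less than one. So two solutions of (5.1) have $\sup_\theta d(e,\tilde e)=0$.

*Reduction to independent frequencies.* Take $R$ diagonal, with entries $\lambda_i$, and put
$$G=\Big[\tfrac12(S_1+S_1')-zS_0\Big]^{-1}=\Big[\frac1T\sum_l(x_l-z)\tilde y_l\tilde y_l'\Big]^{-1}.$$
Then $\|G\|_2\le\|S_0^{-1}\|_2/\operatorname{Im}z$, and
$$\tau[(C_s-z)^{-1}]=\tau(S_0G),\qquad \tau[\Gamma_j(C_s-z)^{-1}]=\tau(R^jG). \tag{8.8}$$

Subtract from $Y$ its conditional mean given $y_0,y_{T+1}$. That mean has expected squared Frobenius norm $O(n)$. The remainder has a tridiagonal Toeplitz precision in each coordinate. Its sine coefficients are therefore independent $N(0,f_l)$ vectors, where $f_l=\operatorname{diag}f_{\lambda_i}(\theta_l)$.

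The proof of Lemma 2A applies to both versions of $Y$, also with one frequency deleted. So the subtraction changes $G$, $S_0$ and $Y'GY/T$ by $O_P(1)$ in Frobenius norm.

Put $h_l=\tilde y_l'G\tilde y_l/T$. The Sherman–Morrison formula gives
$$h_l=\frac{\hat e_l}{1+(x_l-z)\hat e_l}.$$
The $\hat e_l$ are uniformly bounded w.h.p. Hence the change in $\hat e_l$ is at most a constant times that in $h_l$, and its average over $l$ is $o_P(1)$. We may therefore assume that the frequencies are independent.

*The limit equations.* Concentration of quadratic forms and a rank-one perturbation give
$$\hat e_l=T^{-1}\operatorname{tr}(f_lG)+o_P(1),\quad\text{uniformly in }l. \tag{8.9}$$
For continuous $\psi$, expand $\tau[\psi(R)G^{-1}G]$ over $l$ and apply the same two facts. This gives
$$\tau[\psi(R)]=\tau\Big[\psi(R)\,\frac1T\sum_l\frac{f_l}{(x_l-z)^{-1}+\hat e_l}\,G\Big]+o_P(1).$$
The entries $G_{ii}$ are bounded, and their imaginary parts are bounded below, w.h.p. So every subsequential limit of $n^{-1}\sum_iG_{ii}\delta_{\lambda_i}$ has the form $g\,dH$ with $g$ solving (5.1). This proves existence, and uniqueness gives convergence in probability.

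Use (8.8) and $\tau(S_0G)=n^{-1}\sum_lh_l$. For every continuous $\psi$ we get, in probability and in $L^1$,
$$\tau[\psi(C_s)]\to\int\psi\,d\mu,\qquad \tau[\Gamma_j\psi(C_s)]\to\int\psi\,a_j\,d\mu . \tag{8.10}$$
The densities exist and satisfy $k^{-1}\le a_0\le k$ and $|a_1|\le ra_0$. This follows from Lemma 2A and $-r\Gamma_0\le\Gamma_1\le r\Gamma_0$.

*The risk.* Conditioning shows that (8.10) also holds for $\bar\Gamma_j$. The convergence is uniform over polynomials of a fixed order.

By Theorem 4A there is a bounded polynomial $\varphi$, of fixed order and with random coefficients, such that $\mathbb E|\bar\Gamma_j-\varphi(C_s)|\le\epsilon$ for large $n$. Let $\psi_j$ be bounded and continuous and within $\epsilon$ of $a_j$ in $L^2(\mu)$. The sup norms of $\varphi$ and $\psi_j$ can be bounded independently of $\epsilon$. Then
$$\mathbb E|\bar\Gamma_j-\psi_j(C_s)|^2=\mathbb E\int(a_j-\psi_j)(\varphi-\psi_j)\,d\mu+O(\epsilon)+o(1)=O(\epsilon)+o(1).$$
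Choose the $\psi_j$ to satisfy the same inequalities as the $a_j$, and let $\epsilon\to0$. It follows that
$$\tfrac1n\mathbb E\log\det\bar\Lambda^{-1}\to\int\log(a_0-a_1^2/a_0)\,d\mu .$$
Finally, (2.2) and Theorem 2B give
$$2n\mathcal R_n=\mathbb E\log\det\bar\Lambda^{-1}+\mathbb E\log\det S_0-\log\det(I-R^2).$$
By Lemma 2A, the middle term divided by $n$ converges to $\int\log s\,\mu_S(ds)$. $\square$

### Proof of Theorem 5B

For $T>n$, the matrix inverted in $\hat e_l$ has negative definite imaginary part with probability one. So $\operatorname{Im}\hat e_l>0$ and $|\hat a_1|<\hat a_0$. This proves stability and $\Lambda>0$.

We have $T^{-1}\sum_lx_l^jf_l=R^j+o(1)$ for $j=0,1$. By (8.8)–(8.10) and equicontinuity, $\hat a_j$ converges in probability, uniformly on $[-1,1]$, to
$$a_j^b(x)=\int\frac{a_j(t)\,\mu(dt)}{(t-x)^2+b^2}\Big/\int\frac{\mu(dt)}{(t-x)^2+b^2}.$$
Put $\vartheta=a_1^b/a_0^b$ and $q=a_0^b(1-\vartheta^2)$. By (2.2) and (8.10), the loss converges to the expression for $\mathcal R$ with its first integral replaced by
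$$\int\Big[\frac{(1+\vartheta^2)a_0-2\vartheta a_1}q+\log q-1\Big]d\mu .$$
By the relative Fatou theorem [21], the ratio of the Poisson integrals of $a_j\mu$ and $\mu$ tends to $a_j$, $\mu$-almost everywhere, as $b\to0$. Dominated convergence completes the proof. $\square$

### Proof of Theorem 6

*The upper bound.* Use the notation of the proof under A3, with $X=0$. By Theorem 4B it suffices to exhibit one equivariant estimator with the stated risk.

Let $M_0$ be the series for $M$ with $Z$ set to zero. It is a function of $C$. Take
$$\Theta=M_0^{-1}R_0M_0,\qquad \Lambda=M_0'(I-R_0R_0')^{-1}M_0$$
when $\pi_C$ is defined and $\|\xi\|_2\le u$. Otherwise take $(0,I)$.

On $\mathcal G$, (8.2) gives $\zeta:=M_0M^{-1}-I=-\mathcal J^{-1}Z+O(c)$ in operator norm. The loss satisfies
$$n\mathcal L=\frac12\int\operatorname{tr}\big[(I+\zeta)'f^{-1}(I+\zeta)f\big]d\theta-\frac n2-\log\det(I+\zeta)=\frac12\langle\zeta,\mathcal I\zeta\rangle+O(nc^{3/2}).$$
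Since $\mathcal I\le\mathcal J$, this is at most $\frac12\langle Z,\mathcal J^{-1}Z\rangle+O(nc^{3/2})$.

On $\mathcal G$, the linear map $\Omega\mapsto\partial_\Omega Z$ equals $\mathcal I+O(\sqrt c)$. Apply (4.1) to the entries of $\mathcal J^{-1}Z$ and sum. With $\operatorname{Tr}$ the trace on $\mathbb R^{n\times n}$,
$$\mathbb E\big[\langle Z,\mathcal J^{-1}Z\rangle 1_{\mathcal G}\big]=T^{-1}\big[\operatorname{Tr}(\mathcal J^{-1}\mathcal I)+O(n^2\sqrt c)\big]+o(n).$$
Finally, $\operatorname{Tr}(\mathcal J^{-1}\mathcal I)=\operatorname{rank}\mathcal I=n^2-\dim\mathcal U$. This proves the first claim.

*The lower bound.* Work on $\mathcal G$ intersected with $\{\|y_1\|^2,\|y_T\|^2\le2n\}$. There the lagged and unlagged sample variances used in [3] both equal $S_0+O(c)$ in operator norm.

Put $\Xi=T^{-1}\sum_{t\ge2}w_ty_{t-1}'$, which has operator norm $O(\sqrt c)$. Up to $O(c)$, each estimator is obtained by truncating
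$$S_0^{-1/2}RS_0^{1/2}+\Xi$$
to rank $m$ and conjugating by $S_0^{1/2}$.

Let $P_1$ and $P_2$ project onto $\ker R'$ and $\ker R$. The nonzero singular values of $R$ are bounded below. So first-order perturbation of the singular subspaces gives, in operator norm,
$$\hat F=R+\Xi-P_1\Xi P_2+O(c),\qquad \hat Q_{RLS}=S_w+O(c),$$
where $S_w=T^{-1}\sum_{t\ge2}w_tw_t'$. Hence
$$2n\mathcal L=\|Q^{-1/2}(\Xi-P_1\Xi P_2)\|^2+\tfrac12\|Q^{-1/2}S_wQ^{-1/2}-I\|^2+O(nc^{3/2}).$$
The entries of $Q^{-1/2}\Xi$ are uncorrelated with variance $(T-1)/T^2$, and $P_1$ commutes with $Q=I-RR'$. So the two terms have expectations $m(2n-m)/T+o(n)$ and $n^2/(2T)+o(n)$. Restricting them to our event costs $o(n)$, and the loss is nonnegative off it. $\square$
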